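# An Exponential Limitation on Reinforcement Learning Methods That Read Bounded Information from One State at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an exponential limitation on a class of Reinforcement Learning (RL) methods without restricting their function classes. A method is *k-local* if it examines states one at a time and extracts at most $k$ bits from each. For every $k$ and every horizon $H\ge10$, we construct problems with states of $O(H(H+k))$ bits on which all $k$-local methods need $\Omega(2^H)$ samples, even with unlimited computation and resets to visited states. A generic planner that learns quadratic relations between consecutive states solves these problems in polynomial time.

The bound covers Q-learning, actor-critic methods, AlphaZero and MuZero, with arbitrary single-state networks and auxiliary losses. For these methods it assumes finite-precision outputs, clipped noisy gradients and bounded reuse of each state, which together determine $k$. It follows from a general criterion, stated in the cut norm, for a dependence between consecutive states to be invisible to local methods.

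## 1 Introduction

Can an RL method that learns value functions and policies be much less efficient than one that learns how its environment works? An answer requires a definition of the first kind of method, because an unrestricted learner can always build a model internally (Chen & Jiang, 2019).

Sun et al. (2019) gave the first exponential separation. Their model-free methods see a state only through the optimal value functions and policies of a given family of problems. They point out that a richer function class circumvents their bound.

Pinon et al. (2025a) extended the separation to methods that use a simulator as a black box, such as AlphaZero. They place an interface between the method and the problem, and require the learner to treat state coordinates symmetrically. Their main proof needs the informative states to be final, so that no function is trained on them. They ask for general conditions under which such a limitation occurs, and for an efficient algorithm with a correspondingly general guarantee.

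In both constructions, one coordinate of a late state tells whether a given action was correct. Auxiliary value functions that predict these coordinates reveal the solution. One could therefore suspect that value learning has no intrinsic limitation, and that it suffices to learn more value functions. Indeed, exact Q-values for sufficiently many rewards determine the dynamics (Letcher et al., 2026).

We show that a limitation remains when the method may choose any functions. It comes from the form of the Bellman update: two consecutive states pass through a network separately, and only a few numbers travel between them. We formalize this with a budget of $k$ bits per state and obtain three results.

- **A separation for arbitrary functions (Theorem 4.1).** When states are large enough compared with $k$, every $k$-local method needs exponentially many samples on an explicit family. No symmetry is assumed, and the informative states are not final. Reading one bit per trajectory from a *pair* of consecutive states solves the family efficiently.
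- **A general condition (Theorem 4.3).** Suppose that states split into a core, which determines the rewards and evolves by itself, and a detail with a fixed distribution given the core. Local methods cannot detect a dependence between consecutive details that is small in cut norm. A converse holds at transitions that are easy to reach.
- **A general planner (Theorem 4.4).** It solves single-goal problems over $\mathbb F_2$ in which random play reveals the goal and the low-degree relations of the dynamics, and wrong actions have low-degree refutations. Our family has these properties.

Our class is not comparable with that of Pinon et al. (2025a), who allow exact real outputs but impose symmetry. In particular, we do not cover exact gradients taken at every state of a trajectory. Section 5 explains why no bound for arbitrary architectures and optimizers can.

The closest other results are those of Golowich et al. (2024) and Rohatgi & Foster (2025). They compare regression on one state with regression on two states as computational oracles for exploration, and their separations use cryptographic assumptions. Ours counts samples and is unconditional. Pinon et al. (2025b) prove exponential running times for particular Bellman-based algorithms. Dong et al. (2020) and Cheikhi & Russo (2024) study what value functions can represent.

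We borrow the interface, and the easy branch that exposes the goal, from Pinon et al. (2025a). Hiding a secret in the inner product of two separately observed strings comes from two-source extraction and leakage-resilient storage (Chor & Goldreich, 1988; Davì et al., 2010). Per-sample information constraints are standard in distributed inference (Acharya et al., 2020). The main technical step here is to control such constraints on adaptively grown search trees, where the total information read far exceeds the size of a state.

Section 2 fixes notation and Section 3 defines local methods. Section 4 states the results, and Section 5 discusses methods that escape them. The proofs are in the appendices.

## 2 Preliminaries

**Notation** We write $\mathbb F=\mathbb F_2$ and $x_+=\max(x,0)$. The mean of $f$ under a distribution $\mu$ is $\mu(f)$. For a Markov kernel $K$, we write $Kf(u)=\sum_{u'}K(u'|u)f(u')$. Polynomials over $\mathbb F$ are multilinear, with $y^2$ reduced to $y$.

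An RL problem $P$ is a finite Markov Decision Process with horizon $H$, state space $S$, actions in $\mathbb F$ and rewards in $[0,1]$. It has an initial distribution $P_0$ and dynamics $P(r,s'|s,a)$. Each state includes its time step. A policy maps states to distributions over actions, and its return is its expected total reward.

A state is *reachable*, and a transition is *possible*, if it has positive probability under the uniform policy.

## 3 Formalization of local RL methods

**The formalism** A method holds pointers to states. It can simulate any action from any state it has visited, so it can collect trajectories and run tree searches. It learns about a state by applying a channel of its choice to that state.

> **Algorithm 1: the interface.** It stores a forest in which each node $j$ holds a hidden state $s_j$.
>
> - `Init()`: create a root with a state drawn from $P_0$. Return its index.
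> - `Step(j, a)`: draw $(r,s')\sim P(\cdot|s_j,a)$ and create a child of $j$ holding $s'$. Return $r$ and the new index.
> - `Read(j, W, q)`: return a sample from $W(\cdot|s_j)$.
> - `Open(j)`: return $s_j$. No later call may use a node in the tree of $j$.

**Definition 3.1.** A *read* consists of a Markov kernel $W$ from $S$ to a measurable space, and a reference distribution $q$ that dominates every $W(\cdot|s)$. Its *cost*, in bits, is
$$\log_2\max_{s}\int\Big(\frac{dW(\cdot|s)}{dq}\Big)^2dq .$$

This is a Rényi divergence of order two. Charging it separately to each data point follows individual privacy accounting (Feldman & Zrnic, 2021).

**Definition 3.2.** A *$k$-local method with $N$ nodes* is a randomized algorithm that makes a bounded number of calls to the interface and outputs a policy. Whatever answers it receives, it creates at most $N$ nodes, and the costs of the reads on each node sum to at most $k$.

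The method has unlimited memory and computation, and may know the family of problems. Its reads can depend on all earlier answers. `Open` is free, so in addition to its budget the method can see one state of each tree exactly.

**Interpretation and examples** The following proposition prices the usual operations of deep RL. All the functions in it may depend on earlier answers, including current parameters, actions and rewards. Let $\xi\sim\mathcal N(0,\sigma^2I)$.

**Proposition 3.3.**

1. Evaluating a possibly randomized function of one state with a $w$-bit output costs at most $w$.
2. Let $g_1,\dots,g_B$ be vector-valued functions of Euclidean norm at most $C$. Then $\frac1B\sum_ig_i(s_i)+\xi$ can be sampled at cost at most $2C^2/(B\sigma^2)$ per term.
3. Let $f_i,\psi_i$ take values in the unit ball of $\mathbb R^h$, and let $J_i$ be matrix-valued with Frobenius norm at most $C$. Suppose $R,\ell\ge1$ and $B\sigma^2\ge5R^2C^2(2h+3\ell)$. Then
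$$\frac1B\sum_{i=1}^BJ_i(s_i)\big(f_i(s_i)-\psi_i(s_i')\big)+\xi$$
can be sampled within total variation $Be^{-\ell}$, at cost at most $2/R$ for each of the two nodes in each term.

This gives three groups of local methods.

*Noisy gradient training.* Suppose each network takes one state, together with quantities computed earlier, and its outputs are rounded to $w$ bits in total. The loss can be any differentiable function of the parameters and these outputs. Backpropagation gives a part that is already known, plus one term for each state in the batch. Clip those terms to norm $C$ and add $\xi$ to their average. If each node enters at most $R$ forward passes and $R$ gradient terms, the method is $k$-local for
$$k=R\big(w+2C^2/(B\sigma^2)\big).$$
The number of parameters does not appear, and neither does the number of updates. Q-learning, actor-critic methods, AlphaZero (Silver et al., 2017) and MuZero (Schrittwieser et al., 2020) have this form when trained in this way.

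*Arbitrarily many value functions.* The expression in item 3 is the noisy gradient of a squared Bellman error with $h$ real-valued targets. The targets may include every coordinate of the next state, after rescaling. Suppose a method reads one action from each node and otherwise uses only such updates, with each node occurring at most $R$ times. Take $\ell=m+\ln R$, for any $m\ge1$. If the batch size satisfies the condition in item 3, the method is within total variation $Ne^{-m}$ of a 3-local method.

*Exact training on one state per rollout.* A method can run a rollout or a search with finite-precision evaluations, compute a target for one node, and open that node. It can then apply any exact learning algorithm to the stored examples, as often as it likes. The value network of AlphaGo was trained on one position per game (Silver et al., 2016).

## 4 Main theorem: limitation of local RL methods

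We first describe the efficient method. It applies whenever states have the form $(t,s)$ with $s\in\mathbb F^d$. It is given no goal and no information about the roles of the coordinates.

> **Algorithm 2: planning with learned relations.** Parameters: a number of trajectories $N_0$ and a degree $D$.
>
> 1. Sample $N_0$ trajectories with the uniform policy.
> 2. Choose a sampled state $(T,g)$ on leaving which a positive reward was received. If there is none, output any policy.
> 3. For each $t$, compute the space $I_t$ of polynomials in $(s,a,s')$ of degree at most $D$ that vanish on all sampled transitions of step $t$.
> 4. Output the policy that plays the smallest action that is not *refuted*. It plays $0$ if both actions are refuted or if $t\ge T$.

To test an action $a$ at $(t,s)$, introduce variables $X_t,Y_t,\dots,Y_{T-1},X_T$ for the states and actions of a trajectory. Take the linear span of:

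- $Y_t+a$ and the coordinates of $X_t+s$ and $X_T+g$;
- the polynomials $p(X_j,Y_j,X_{j+1})$, for $p\in I_j$ and $t\le j<T$.

Enlarge this space until it is closed under multiplying a member of degree less than $D$ by a variable. The action is *refuted* if the resulting space contains $1$. Gaussian elimination decides this in $(Hd)^{O(D)}$ operations.

This test is the polynomial calculus of Clegg et al. (1996). Learning vanishing polynomials from data appears in Livni et al. (2013), and planning by tractable inference from learned rules appears in Juba (2016).

**Theorem 4.1.** Let $k\ge1$, $m\ge6$ and $n\ge4k+11m$ be integers. There is a family $(P_b)_{b\in\mathbb F^m}$ of RL problems with horizon $H=m+4$, states of $O(mn)$ bits and optimal return $1$, such that:

1. On every $P_b$, Algorithm 2 with $D=2$ outputs an optimal policy with probability at least $1-\delta$. Its number of samples, its running time and the time to evaluate its policy are polynomial in $n$ and $\log(1/\delta)$.
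2. For every $k$-local method with $N$ nodes, there is a $b$ for which the expected return of the output policy is at most
$$\tfrac12+3(N+H)\,2^{-m}.$$
3. If a read may be applied jointly to a node and its child, then $m\lceil\log_2(m/\delta)\rceil$ trajectories, with a single one-bit read in each, give an optimal policy with probability at least $1-\delta$.

**The family** A state is a time step and a vector
$$(c,x,U,v)\in\mathbb F\times\mathbb F^m\times\mathbb F^{m\times n}\times\mathbb F^n .$$
The vector is initially zero. The transitions are as follows, and components that are not mentioned keep their values.

| Step | Transition |
|---|---|
| $t=0$ | Draw $c$ uniformly. |
| $1\le t\le m$ | Write the action into $x_t$. |
| $t=m+1$ | Draw $U$ uniformly among matrices of rank $m$. |
| $t=m+2$ | Let $e=c(x+b)$. If $e=0$, set $v=0$. Otherwise draw $v$ uniformly among the solutions of $Uv=e$. Then reset $c,x,U$ to zero. |
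| $t=m+3$ | Give reward $1$ if $v=0$. Move to the zero vector. |

All other rewards are zero. When $c=0$, the rewarding state is reached whatever the actions are. When $c=1$, it is reached only if the actions spell $b$.

Every transition of step $m+2$ with $c=1$ reveals the secret, because $b=x+Uv$. Algorithm 2 learns this relation and substitutes the goal $v=0$ into it. However, $U$ and $v$ never belong to the same state. For $x\ne b$, each has a distribution that does not depend on $b$, and separate summaries of the two are almost independent. A local method is left to guess $b$.

**Generalization** The lower bound is an instance of a general theorem that involves no algebra.

**Definition 4.2.** A *decomposition* of $P$ writes each state as $(z,u)$, with a *core* $z$ that includes the time step and a *detail* $u\in\Omega_z$. It specifies fully supported distributions $\mu_z$ on $\Omega_z$ such that
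$$P_0(z,u)=P^\circ_0(z)\mu_z(u),\qquad P(r,z',u'|z,u,a)=P^\circ(r,z'|z,a)\,K_\tau(u'|u).$$
Here $\tau=(z,a,r,z')$ ranges over core transitions with $P^\circ(r,z'|z,a)>0$, and each kernel $K_\tau$ maps $\mu_z$ to $\mu_{z'}$.

The *mixed problem* $\bar P$ replaces every $K_\tau(\cdot|u)$ by $\mu_{z'}$. The *cut dependence* is
$$\kappa=\max_\tau\ \max_{A\subseteq\Omega_z,\,A'\subseteq\Omega_{z'}}\Big|\sum_{u\in A}\mu_z(u)K_\tau(A'|u)-\mu_z(A)\mu_{z'}(A')\Big| .$$

This is the cut norm of Frieze & Kannan (1999). A linear functional of $V:\Omega_{z'}\to[0,1]$ is maximized at an indicator, so
$$\mu_z\big((\mu_{z'}(V)-K_\tau V)_+\big)=\tfrac12\,\mu_z\big(|K_\tau V-\mu_{z'}(V)|\big)\le\kappa. \tag{1}$$
The same holds with $u$ and $u'$ exchanged. Thus $\kappa$ measures how much mixing changes a Bellman backup on average. A small $\kappa$ means that $P$ and $\bar P$ are approximately value equivalent for all bounded value functions (compare Farahmand et al., 2017; Grimm et al., 2020).

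**Theorem 4.3.** Let $P$ have a decomposition with cut dependence $\kappa$.

1. Consider a $k$-local method with $N$ nodes that is also told the core of every node. The distributions of its transcript on $P$ and on $\bar P$ are within total variation
$$2N\,(4^k\kappa)^{1/5}.$$
2. Suppose $\kappa>0$ is attained at a transition $\tau$ that occurs with probability $\rho>0$ under a policy depending only on cores. Then a 2-local method distinguishes $P$ from $\bar P$, with error probability at most $1/3$, from $O((\rho\kappa)^{-2})$ trajectories.

For budgets $2\le k=O(\log H)$ and inverse-polynomial $\rho$, the dependence is therefore detectable with polynomially many samples if and only if $\kappa$ is at least inverse-polynomial. When $\kappa$ is much smaller, the kernels $K_\tau$ are useless to a local method, even if they encode an optimal policy. By the expander mixing lemma, a walk on any regular graph with small enough nontrivial eigenvalues is such a kernel.

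Claim 2 of Theorem 4.1 also holds when cores are revealed. The optimal Q-functions of our family depend only on cores, so the method may be given all of them for free. The bound thus includes the model-free methods of Sun et al. (2019).

The next theorem is the general guarantee for the planner.

**Theorem 4.4.** Suppose that states are vectors in $\mathbb F^d$ with a time step, and that the following hold for some $\gamma>0$.

1. The reward is $1$ on leaving a single state $(T,g)$ and $0$ otherwise. The uniform policy visits this state with probability at least $\gamma$.
2. Every polynomial of degree at most $D$ that is nonzero on some possible transition of step $t$ is nonzero at step $t$ with probability at least $\gamma$ under the uniform policy.
3. Let $I_t^*$ be the space of polynomials of degree at most $D$ that vanish on all possible transitions of step $t$. With these spaces in place of the $I_t$, every suboptimal action at a reachable state is refuted.

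If $N_0\ge\gamma^{-1}\big((2d+2)^D+\ln\frac{H+1}{\delta}\big)$, then Algorithm 2 outputs an optimal policy with probability at least $1-\delta$.

**Variants** The limitation can also be stated without a bit budget. An *$\varepsilon$-backup oracle* receives a policy $\pi$, a step $t$ and any $V:S\to[0,1]$. It returns an entire function $\hat Q$ satisfying
$$\mathbb E_\pi\big|\hat Q(s_t,a_t)-\mathbb E[r_t+V(s_{t+1})\mid s_t,a_t]\big|\le\varepsilon .$$

**Proposition 4.5.** Let $\varepsilon\ge2^{-5m}$. The problems of Theorem 4.1 have $\varepsilon$-backup oracles with the following property. For every algorithm whose only access to the problem is $N$ oracle queries, there is a $b$ for which its expected return is at most $\frac12+(2N/\varepsilon+1)2^{-m}$.

Random transitions are not essential either, if we allow problems with exponentially long descriptions.

**Corollary 4.6.** For $k,m,n$ as in Theorem 4.1, there is a distribution over problems with a random initial state, deterministic transitions, horizon $m+4$ and states of $O(mn)$ bits, such that:

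1. Algorithm 2 finds a policy of return $1$ in polynomial time, with probability at least $1-\delta-\mathrm{poly}(n,\log\frac1\delta)\,2^{-n}$.
2. Every $k$-local method with $N$ nodes that never repeats a call `Step(j, a)` has average return at most $\frac12+4(N+H)2^{-m}$.

Repeated calls are excluded because they would copy a state and so renew its budget. The method can use the existing child instead.

## 5 RL methods avoiding the limitation

**Joint functions of two states.** Claim 3 of Theorem 4.1 shows that very little information is needed when it is computed from both states at once. Inverse dynamics models on raw pairs of states, and networks with stacked frames, can compute such functions. This does not guarantee that training finds them. An inverse model that first encodes each state into a short code remains local.

**Large budgets.** With $k=n$, a method can read $v$ from a node and then read $c$ and $x+Uv$ from its parent. For $n=4k+11m$ and $k\ge m$, the budget in Theorem 4.1 is therefore optimal within a factor of $15$.

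**Exact gradients at consecutive states.** The gradient of a linear critic is its input. An arbitrary optimizer that receives exact gradients can thus recover whole trajectories and run Algorithm 2. Some assumption, such as noise or one exact state per rollout, is needed for a bound on all architectures and optimizers. Abbe & Sandon (2020) establish a related phenomenon in supervised learning.

**Simulation from chosen states.** Our interface allows resets to visited states only. A method that could choose $U$ itself would only need to read $Uv$ from the next state.

## 6 Conclusion

Reading bounded information from one state at a time can cost exponentially many samples, whatever functions are used. Some dynamics contain simple and decisive information that changes no Bellman backup appreciably. For problems with a decomposition, the cut dependence identifies when local methods miss this information. A planner that learns relations between consecutive states exploits it efficiently on our family.

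It remains open whether a similar bound holds for standard architectures trained with exact gradients on all visited states.

## References

- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- J. Acharya, C. Canonne, Y. Liu, Z. Sun and H. Tyagi. Interactive inference under information constraints. arXiv:2007.10976, 2020.
- D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- M. Clegg, J. Edmonds and R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. STOC, 1996.
- F. Davì, S. Dziembowski and D. Venturi. Leakage-resilient storage. SCN, 2010.
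- K. Dong et al. On the expressivity of neural networks for deep reinforcement learning. ICML, 2020.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
- B. Juba. Integrated common sense learning and planning in POMDPs. JMLR, 2016.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
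- A. Letcher et al. Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173, 2026.
- R. Livni et al. Vanishing component analysis. ICML, 2013.
- J. Patarin. The "coefficients H" technique. SAC, 2008.
- B. Pinon, R. Jungers and J.-C. Delvenne. A limitation on black-box dynamics approaches to reinforcement learning. TMLR, 2025a. Earlier version: arXiv:2309.16291.
- B. Pinon, R. Jungers and J.-C. Delvenne. Theoretical barriers in Bellman-based reinforcement learning. arXiv:2502.11968, 2025b.
- D. Rohatgi and D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. Nature, 2020.
- D. Silver et al. Mastering the game of Go with deep neural networks and tree search. Nature, 2016.
- D. Silver et al. Mastering chess and shogi by self-play with a general reinforcement learning algorithm. arXiv:1712.01815, 2017.
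- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT, 2019.

## A Main theorem proof

We use Theorems 4.3 and 4.4, which are proved in Appendix B.

### A.1 First claim

We verify the hypotheses of Theorem 4.4 with $D=2$ and $\gamma=1/64$. The first holds with $T=m+3$ and $g=0$, since $c=0$ has probability $1/2$.

*Second hypothesis.* A nonzero multilinear polynomial of degree at most $j$ over $\mathbb F$ is nonzero on at least a fraction $2^{-j}$ of its inputs. This is the minimum distance of Reed–Muller codes.

Suppose that, on some event, all possible transitions lie in the image of a polynomial map $\Phi$ of degree at most two. Suppose also that their conditional distribution is within total variation $\eta$ of the image under $\Phi$ of a uniform input. If a quadratic $p$ is nonzero on one of these transitions, then $p\circ\Phi$ is nonzero and has degree at most four. So $p$ is nonzero with conditional probability at least $1/16-\eta$.

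A uniform $m\times n$ matrix has rank less than $m$ with probability at most $2^{m-n}$. We consider the steps in turn.

- For $t\le m+1$, the transition is linear in $c$, the actions and $U$, and $\eta\le2^{m-n}$. The same is true at $t=m+2$ on the event $c=0$.
- At $t=m+2$ on the event $c=1$, take
$$\Phi(U,v,a)=\big((1,b+Uv,U,0),\,a,\,(0,0,0,v)\big).$$
Given $U$ of rank $m$, each $v\notin\ker U$ has probability $2^{-m}2^{m-n}=2^{-n}$. These vectors form a fraction $1-2^{-m}$ of $\mathbb F^n$. Hence $\eta\le2^{-m}+2^{m-n}\le1/32$.

Each of these events has probability at least $1/2$, which gives the bound $1/64$.

At $t=m+3$, the transition is linear in $(v,a)$. Conditionally on being nonzero, $v$ is uniform by Lemma A.1 below. So every $v$ has probability at least $2^{-n}/4$, and a nonzero quadratic is nonzero with probability at least $1/16$.

*Third hypothesis.* An action $a$ is suboptimal only if $1\le t\le m$, $c=1$ and $a=b_t+1$. Let primes denote the next state. The spaces $I_j^*$ contain:

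- $c'+c$, for $1\le j\le m+1$;
- $x_t'+a$, for $j=t$;
- $x_t'+x_t$, for $t<j\le m+1$;
- $\sum_lU_{tl}v_l'+c(x_t+b_t)$, for $j=m+2$.

Now let $c,x,U$ denote the variables at time $m+2$, and $v'$ those at time $m+3$. Summing the linear relations shows that $c+1$ and $x_t+b_t+1$ lie in the closure.

The goal contributes each $v_l'$, and hence each $U_{tl}v_l'$. The last relation then gives $c(x_t+b_t)$. Adding $c(x_t+b_t+1)$ gives $c$, and adding $c+1$ gives $1$. The action is refuted.

Since $d=1+m+mn+n$, the first claim follows.

### A.2 Second claim

We decompose $P_b$ as follows. For $t\le m+2$, the core is $(t,c,x)$. At time $m+3$, it records the time and whether $v=0$. At time $H$, it is the time alone.

At time $m+2$, the detail is $U$, with the uniform distribution on matrices of rank $m$. At time $m+3$ with $v\ne0$, the detail is $v$, with the uniform distribution on nonzero vectors. All other detail spaces are singletons.

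The only kernels between two nontrivial detail spaces are the $K_e(\cdot|U)$, uniform on $\{v:Uv=e\}$, for $e\neq0$.

**Lemma A.1.** For $e\ne0$, the kernel $K_e$ maps the uniform distribution on matrices of rank $m$ to the uniform distribution on nonzero vectors. Its cut dependence is at most $2^{(m-n)/2}$.

*Proof.* Draw $U$, and then draw $v,\tilde v$ independently from $K_e(\cdot|U)$. For every invertible $G$, the map $(U,v,\tilde v)\mapsto(UG^{-1},Gv,G\tilde v)$ preserves their joint distribution.

Over $\mathbb F_2$, two distinct nonzero vectors are linearly independent. So invertible matrices act transitively both on nonzero vectors and on ordered pairs of distinct nonzero vectors. It follows that $v$ is uniform and that, given $v\ne\tilde v$, the pair is uniform among distinct pairs. Also $\Pr(v=\tilde v)=\alpha:=2^{m-n}$.

Let $A'$ contain a fraction $\beta$ of the nonzero vectors. Then
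$$\mathbb E\,K_e(A'|U)^2=\Pr(v,\tilde v\in A')\le\alpha\beta+(1-\alpha)\beta^2 .$$
Thus $K_e(A'|U)$ has variance at most $\alpha$, and $\mathbb E|K_e(A'|U)-\beta|\le\sqrt\alpha$. This bounds the cut dependence. ∎

Because $n\ge4k+11m$, we obtain $4^k\kappa\le2^{-5m}$.

Extend the given method so that it runs its output policy on one new trajectory up to time $m+1$, drawing each action with a one-bit read. The extended method is $k$-local with at most $N'=N+H$ nodes.

Let $E_b$ be the event that some node has core $(m+1,1,b)$. The new trajectory leads to a reward only if it has $c=0$ or $E_b$ occurs. The expected return is therefore at most $\frac12+\Pr_{P_b}(E_b)$.

Let $\bar P_\emptyset$ be the mixed problem in which $c=1$ always leads to a uniform nonzero $v$. It differs from $\bar P_b$ only on leaving the core $(m+2,1,b)$. Runs on the two problems can be coupled to agree until $E_b$ has occurred, so
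$$\Pr\nolimits_{\bar P_b}(E_b)=\Pr\nolimits_{\bar P_\emptyset}(E_b).$$
At most $N'$ of the events $E_b$ occur in one run. Theorem 4.3 now gives
$$2^{-m}\sum_b\Pr\nolimits_{P_b}(E_b)\le N'2^{-m}+2N'2^{-m}.$$
The stated bound holds on average over $b$, and hence for some $b$.

### A.3 Third claim

At step $m+2$, read the bit $c\,(x_i+(Uv')_i)$ from the pair of states. It equals $c\,b_i$. For each $i$, do this on $\lceil\log_2(m/\delta)\rceil$ trajectories and estimate $b_i$ by the largest answer. Each estimate is wrong with probability at most $\delta/m$. Output the policy that plays the estimated word. ∎

## B Proofs of the general theorems

### B.1 Proof of Theorem 4.3

By convexity of total variation, we may fix the internal randomness of the method. The transcript, which includes the cores, then determines the forest and all the calls. We bound its likelihood ratio from below, as in the method of Patarin (2008).

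**The likelihood ratio** Number the nodes in order of creation and write $\mu_j=\mu_{z_j}$. Define
$$L_j(u)=\prod_{\text{reads }(W,q)\text{ on }j}\frac{dW(\cdot|z_j,u)}{dq}(y),$$
where $y$ is the answer to each read.

For a tree $\mathcal T$ of the forest, let $\Gamma_{\mathcal T}$ be the following distribution of its details. The root is drawn from its $\mu_j$, and each child is drawn from its parent by the kernel of their edge. Every $u_j$ has marginal $\mu_j$.

Let $\nu$ be the distribution of the transcript when:

- cores and rewards are drawn from $P_0^\circ$ and $P^\circ$;
- each read is answered from its reference $q$;
- each `Open(j)` returns a fresh detail drawn from $\mu_j$.

Multiply the conditional densities of the successive answers and sum over the hidden details. On $P$, the density of the transcript with respect to $\nu$ is a product with one factor per tree. The factor is $\mathbb E_{\Gamma_{\mathcal T}}\prod_{j\in\mathcal T}L_j(u_j)$ if no node of $\mathcal T$ is opened. If a node $o$ is opened, it is the same expectation conditioned on the revealed $u_o$. On $\bar P$, the same formula holds with $\Gamma_{\mathcal T}$ replaced by the product of the $\mu_j$.

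Write $\bar{\mathbb E}$ for expectation on $\bar P$. Almost surely on $\bar P$, we can define $f_j=L_j/\mu_j(L_j)$. The ratio of the two densities is $\prod_{\mathcal T}Z_{\mathcal T}$, where
$$Z_{\mathcal T}=\begin{cases}\mathbb E_{\Gamma_{\mathcal T}}\prod_{j\in\mathcal T}f_j(u_j)&\text{if no node is opened,}\\[2pt] Z_{\mathcal T,o}(u_o)&\text{if } o\text{ is opened,}\end{cases}\qquad Z_{\mathcal T,o}(u)=\mathbb E_{\Gamma_{\mathcal T}}\Big[\prod_{j\ne o}f_j(u_j)\,\Big|\,u_o=u\Big].$$
The total variation therefore satisfies
$$\mathrm{TV}=\bar{\mathbb E}\Big(1-\prod_{\mathcal T}Z_{\mathcal T}\Big)_+\le\bar{\mathbb E}\sum_{\mathcal T}(1-Z_{\mathcal T})_+ .$$

Let $o(\mathcal T)$ be the opened node of $\mathcal T$, or its root if there is none. Put
$$\Delta_{\mathcal T}=\mu_o\big(f_o\,(1-Z_{\mathcal T,o})_+\big),\qquad o=o(\mathcal T).$$

For an unopened tree, $Z_{\mathcal T}=\mu_o(f_oZ_{\mathcal T,o})$, so $(1-Z_{\mathcal T})_+\le\Delta_{\mathcal T}$ by Jensen's inequality.

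For an opened tree, condition on the transcript just before the answer to `Open(o)`. The tree and its functions $f_j$ are already final. On $\bar P$, the detail $u_o$ has conditional distribution $f_o\mu_o$. So the conditional mean of $(1-Z_{\mathcal T})_+$ is $\Delta_{\mathcal T}$. Together these give
$$\mathrm{TV}\le\bar{\mathbb E}\sum_{\mathcal T}\Delta_{\mathcal T}. \tag{2}$$

Let $\|\cdot\|$ be the norm of $L^2(\mu_j)$, and set $\|f_j\|=\|L_j\|=0$ if node $j$ is never created.

**Lemma B.1.** For each $j\le N$, we have $\bar{\mathbb E}\|f_j\|\le2^{k/2}$.

*Proof.* Let $\nu_j$ be the distribution of the transcript on $\bar P$, modified so that reads and openings of node $j$ are answered as under $\nu$.

When $j$ is created, the density of the unmodified distribution with respect to $\nu_j$ is $\mu_j(L_j)$ if $j$ is not opened, and $L_j(u_j)$ if it is. In the second case, $L_j$ is final before $u_j$ is drawn from $\mu_j$, so averaging over $u_j$ again gives $\mu_j(L_j)$. Hence
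$$\bar{\mathbb E}\|f_j\|=\mathbb E_{\nu_j}\|L_j\|\le\big(\mathbb E_{\nu_j}\|L_j\|^2\big)^{1/2}.$$

Condition on the transcript up to the creation of $j$, and fix $u\in\Omega_{z_j}$. Consider the square of the partial product defining $L_j(u)$, multiplied by $2^{-(\text{cost spent on } j\text{ so far})}$. By Definition 3.1, this is a nonnegative supermartingale under $\nu_j$ that starts at $1$. The total cost is at most $k$, so the conditional mean of $L_j(u)^2$ is at most $2^k$. Averaging over $u\sim\mu_j$ finishes the proof. ∎

**Lemma B.2.** Let $\Lambda>0$ and $\eta_j=\mu_j((f_j-\Lambda)_+)$. For every tree,
$$\Delta_{\mathcal T}\le\sum_{j\in\mathcal T}(\eta_j+\Lambda^2\kappa).$$

*Proof.* Root the tree at $o$, and let $\mathrm{ch}(j)$ be the set of children of $j$ in this orientation. For $i\in\mathrm{ch}(j)$, let $K_i$ be the conditional distribution of $u_i$ given $u_j$ under $\Gamma_{\mathcal T}$. It is one of the kernels $K_\tau$ or its reversal, so it satisfies (1).

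The distribution $\Gamma_{\mathcal T}$ is Markov on the tree for any choice of root. Therefore
$$Z_{\mathcal T,o}=\prod_{i\in\mathrm{ch}(o)}M_i,\qquad M_i=K_i\Big(f_i\prod_{l\in\mathrm{ch}(i)}M_l\Big).$$
Starting from the leaves, define truncated versions
$$\varphi_j=\min(f_j,\Lambda)\prod_{i\in\mathrm{ch}(j)}\tilde M_i,\qquad\tilde M_i=\min(1,K_i\varphi_i).$$
By induction, $\tilde M_i\le M_i$ and $0\le\varphi_j\le\min(f_j,\Lambda)$.

Let $\varepsilon_j=1-\mu_j(\varphi_j)\ge0$. For $i\in\mathrm{ch}(j)$,
$$1-\tilde M_i\le\varepsilon_i+\big(\mu_i(\varphi_i)-K_i\varphi_i\big)_+ .$$
By (1) applied to $\varphi_i/\Lambda$, the last term has $\mu_j$-mean at most $\Lambda\kappa$.

The function $\min(f_j,\Lambda)$ has mean $1-\eta_j\le1$ and is bounded by $\Lambda$. Using $1-\prod_i\tilde M_i\le\sum_i(1-\tilde M_i)$, we get
$$\varepsilon_j=\eta_j+\mu_j\Big(\min(f_j,\Lambda)\Big(1-\prod_{i\in\mathrm{ch}(j)}\tilde M_i\Big)\Big)\le\eta_j+\sum_{i\in\mathrm{ch}(j)}(\varepsilon_i+\Lambda^2\kappa).$$
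Induction from the leaves gives $\varepsilon_o\le\sum_{j\in\mathcal T}(\eta_j+\Lambda^2\kappa)$.

Finally, $(1-Z_{\mathcal T,o})_+\le1-\prod_{i\in\mathrm{ch}(o)}\tilde M_i$. Hence $\Delta_{\mathcal T}\le1-\mu_o(\varphi_o)=\varepsilon_o$. ∎

**First claim** If $\kappa=0$, then $P=\bar P$. Otherwise, observe that
$$\eta_j\le\min\big(1,\|f_j\|^2/\Lambda\big)\le\|f_j\|/\sqrt\Lambda .$$
Inequality (2) and the two lemmas give
$$\mathrm{TV}\le N\big(2^{k/2}\Lambda^{-1/2}+\Lambda^2\kappa\big).$$
For $\Lambda=2^{k/5}\kappa^{-2/5}$, both terms in parentheses equal $(4^k\kappa)^{1/5}$.

**Second claim** Let $\tau,A,A'$ attain $\kappa$, and run the given policy. Conditionally on the cores, actions and rewards, the details form a Markov chain with marginals $\mu_z$.

Consider the event that $\tau$ occurs with $u\in A$ and $u'\in A'$. Its probabilities on $P$ and on $\bar P$ differ by $\rho\kappa$. Observing it takes at most two bits per node: one for the action, and one for membership in $\{z\}\times A$ or $\{z'\}\times A'$. Hoeffding's inequality gives the stated number of trajectories. ∎

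### B.2 Proof of Theorem 4.4

There are at most $M=(2d+2)^D$ monomials of degree at most $D$ in the $2d+1$ variables of a transition. There are thus at most $2^M$ polynomials for each step.

A polynomial outside $I_t^*$ vanishes on all the samples with probability at most $e^{-\gamma N_0}$. The same bound applies to missing the goal. Except with probability $(H2^M+1)e^{-\gamma N_0}\le\delta$, the algorithm therefore finds $(T,g)$ and has $I_t=I_t^*$ for every $t$.

Assume this, and take a reachable state $(t,s)$ with $t<T$ and positive optimal value. An optimal action begins a sequence of possible transitions that ends at $(T,g)$. That sequence is a common zero of the initial polynomials, and hence of their closure. So the action is not refuted.

By the third hypothesis, every action that is not refuted is optimal. At all other reachable states, both actions are optimal. The output policy is therefore optimal. ∎

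## C Proofs of the variants

**Proof of Proposition 4.5.** The oracle for $P_b$ returns the exact backup of $\bar P_\emptyset$ whenever that answer is $\varepsilon$-accurate. Otherwise it returns the exact backup of $P_b$.

Let $\omega_\pi(b)$ be the probability that $\pi$ visits the core $(m+1,1,b)$. It is the same in all the problems, and $\sum_b\omega_\pi(b)\le1$.

The two backups agree except at step $m+2$. At that step, $U$ is uniform given the core, so (1) bounds their mean difference by $\omega_\pi(b)+2\kappa$. Since $2\kappa\le2^{-5m-1}\le\varepsilon/2$, the answer from $\bar P_\emptyset$ is accurate for all but at most $2/\varepsilon$ values of $b$.

Fix the randomness of the algorithm and run it with the answers from $\bar P_\emptyset$. Let $\hat\pi$ be its output. For all but $2N/\varepsilon$ values of $b$, this is also its run on $P_b$, and its return is $\frac12+\omega_{\hat\pi}(b)$. Averaging over $b$ and over the randomness gives the bound. ∎

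**Proof of Corollary 4.6.** Let $P_b^+$ be $P_b$ with a fresh uniform $n$-bit tag added to each state at times $0,\dots,m+2$. The first two claims of Theorem 4.1 hold for this family. In Section A.1, the tags are additional uniform inputs to $\Phi$. In Section A.2, they are part of the detail, and the bound on $\kappa$ is unchanged.

Draw $b$ uniformly. Then fix one outcome for each state–action pair, drawn independently from $P_b^+$. The resulting problem has deterministic transitions.

Sample this table only when its entries are needed. A run that never repeats a `Step` call can then be coupled with a run on $P_b^+$ until two tagged nodes have the same tag. The transitions from untagged states were deterministic already. With $N'$ nodes, a collision has probability at most $N'^2\,2^{-n}$.

For the lower bound, we may assume $N'=N+H\le2^m$. The collision probability is then at most $N'2^{-m}$, which we add to the average bound of Section A.2.

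For the upper bound, apply the coupling to the $N_0(H+1)$ states sampled by Algorithm 2. A policy that is optimal for $P_b^+$ earns the reward on every trajectory it can generate. Every trajectory of the deterministic problem under this policy is one of these, so its return is $1$. ∎

## D Classical RL operations implemented with the interface

We prove Proposition 3.3. Direct integration gives, for $0\le\lambda<1$,
$$\int\Big(\frac{d\mathcal N(\theta,1-\lambda)}{d\mathcal N(0,1)}\Big)^2d\mathcal N(0,1)=\frac{e^{\theta^2/(1+\lambda)}}{\sqrt{1-\lambda^2}}. \tag{3}$$
Put $\varsigma^2=B\sigma^2$. Adding independent $\mathcal N(0,\varsigma^2I)$ noise to each of $B$ terms adds $\mathcal N(0,\sigma^2I)$ noise to their average. It therefore suffices to treat one term.

**Item 1.** Take $q$ uniform on the $2^w$ outputs. The integral in Definition 3.1 is $2^w\sum_yW(y|s)^2\le2^w$.

**Item 2.** Read a sample from $\mathcal N(g_i(s_i),\varsigma^2I)$, with reference $\mathcal N(0,\varsigma^2I)$. By (3), the cost is at most $\log_2(e)\,C^2/\varsigma^2\le2C^2/\varsigma^2$.

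**Item 3.** Drop the index $i$ and let $\chi=2h+3\ell\ge5$.

First read $y\sim\mathcal N(\psi(s'),RI)$ from $s'$, with reference $\mathcal N(0,RI)$. This costs at most $\log_2(e)/R$.

If $\|y\|>1+\sqrt{R\chi}$, return zero for this term. Laurent & Massart (2000) show that a chi-square variable with $h$ degrees of freedom exceeds $h+2\sqrt{h\ell}+2\ell$ with probability at most $e^{-\ell}$. This threshold is at most $\chi$, so the exception has probability at most $e^{-\ell}$.

Otherwise, read from $s$ a sample of
$$\mathcal N\big(J(s)(f(s)-y),\ \varsigma^2I-R\,J(s)J(s)^\top\big),$$
with reference $\mathcal N(0,\varsigma^2I)$. If this second read were always performed, its distribution given $s,s'$ would be exactly $\mathcal N(J(s)(f(s)-\psi(s')),\varsigma^2I)$. The total variation error is thus at most $e^{-\ell}$ per term.

It remains to bound the cost of the second read. For every $s$, the eigenvalues $\lambda_l$ of $RJJ^\top/\varsigma^2$ sum to at most $RC^2/\varsigma^2\le1/(25R)$. In particular, the covariance above is positive definite. Also $\|f(s)-y\|\le2+\sqrt{R\chi}\le2\sqrt{R\chi}$, so
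$$\|J(s)(f(s)-y)\|^2/\varsigma^2\le4R\chi C^2/\varsigma^2\le4/(5R).$$

Apply (3) in an eigenbasis and use $-\frac12\ln(1-\lambda^2)\le\lambda$ for $\lambda\le\frac12$. The cost is at most
$$\log_2(e)\Big(\frac1{25R}+\frac4{5R}\Big)\le\frac2R .\qquad∎$$
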